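# Maximum Smoothed Likelihood Finds the Number of Components of a Semi-Parametric Multivariate Mixture Without a Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite mixtures of products of unknown univariate densities are often fitted by maximizing a nonlinearly smoothed log-likelihood. The existing theory of this estimator takes the number of components as known. We leave that number free and add no penalty. With $n$ observations of $J$ variables and a bandwidth $h\to0$, the maximizer is unique and has exactly the true number of components, with probability tending to one, under three conditions: $nh^4\to\infty$, $nh^J/\ln n\to\infty$, and positivity of an explicit Fisher information index of the true mixture. The index is positive for a single component and for well-separated mixtures with any number of components. None of the three conditions can be dropped, and for $J\le3$ we find the limiting probability of recovery at the critical bandwidth. A vanishing lower bound on the proportions can replace the second condition, so the usual bandwidth $n^{-1/5}$ is covered in every dimension.

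**Keywords:** Critical bandwidth; Finite mixture model; Fisher information; Order selection; Smoothed likelihood

## 1 Introduction

Model-based clustering describes a heterogeneous population by a finite mixture with one component per cluster. When no parametric form is trusted, a standard choice is

$$
g^\star(x)=\sum_{k=1}^{K^\star}\pi_k^\star\psi_k^\star(x),\qquad \psi_k^\star(x)=\prod_{j=1}^J\psi_{kj}^\star(x_j),\tag{1}
$$

where the univariate densities are unspecified. Hall and Zhou (2003) and Allman et al. (2009) established identifiability. Levine et al. (2011) proposed to fit (1) by maximizing the likelihood after convolving each log-density with a kernel, and Zhu and Hunter (2016) proved that a maximizer exists.

The statistical theory of this estimator is recent. Yu et al. (2019) treated a related model with known proportions. Du Roy de Chaumaray, Levine and Marbac (2025), whose paper is our starting point, studied consistency and rates of convergence in model (1). They assume that $K^\star$ is known, as do Gassiat et al. (2018) for histogram likelihoods.

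In practice $K^\star$ is unknown, and other procedures have been designed to estimate it. These include rank tests (Kasahara and Shimotsu, 2014), thresholding of singular values (Kwon and Mbakop, 2021) and penalized binned likelihoods (Du Roy de Chaumaray and Marbac, 2024). Some such device appears unavoidable. With one surplus component the model is not identifiable, since a component can be split along one variable. With no bound on the number of components, it approximates every density. For Gaussian location mixtures, the unrestricted maximum likelihood estimator has $O(\ln n)$ atoms (Polyanskiy and Wu, 2020) and adapts to finite mixing distributions (Zhang and Volgushev, 2026), but we know of no result in which an unpenalized maximizer returns the true order.

We show that the smoothed likelihood can do so.

- **Exact recovery (Theorem 1).** If an index $\gamma^\star$ of the true mixture is positive and the bandwidth is not too small, the maximizer over all finite mixtures equals, with probability tending to one, the estimator that knows $K^\star$.
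- **Positivity of the index (Theorem 2).** This condition holds when $K^\star=1$, when there are many informative variables, and for sufficiently concentrated components, already when $J=3$.
- **Sharpness (Theorem 3).** Recovery fails if $\gamma^\star<0$ or if $nh^J/\ln n\to0$. For $J\le3$ and $h$ of order $n^{-1/4}$, its limiting probability is given by the supremum of a Gaussian process.

The mechanism is that smoothing removes from each component a mass of about $h^2/2$ times its Fisher information. Fisher information is convex, so splitting a component has a cost of order $h^2$. The gain from fitting noise is of order $n^{-1/2}$. Both are quadratic in the size of the split, so the cost can exclude even arbitrarily small splits.

Several ideas are borrowed. Reading the lost mass as a roughness penalty goes back to Eggermont and LaRiccia (2001) and, for this model, to Levine et al. (2011) and Zhu and Hunter (2016). Good and Gaskins (1971) used Fisher information as a penalty. We certify optimality with the gradient function of Lindsay (1983). Checking such a certificate at the oracle estimator is the strategy of Wainwright (2009) for the lasso and of Duval and Peyré (2015) for spike deconvolution, and $\gamma^\star>0$ is the analogue of their non-degeneracy conditions. Here the candidate atoms form a non-compact set of densities with no smoothness constraint, and the main work is to control the certificate over that whole set.

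Section 2 defines the index and Section 3 the estimator. Sections 4, 5 and 6 state the three theorems, and Section 7 concludes. The proofs are in the appendices.

## 2 Mixture model and Fisher information of its components

We observe independent vectors $X_1,\dots,X_n$ with density (1) on $\mathcal X=[0,1]^J$, where $J\ge2$. We write $P$ for expectation under $g^\star$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

Let $H$ be the Sobolev space on $[0,1]$ with $\|f\|_H^2=\|f\|_2^2+\|f'\|_2^2$. Let $\mathbb H$ be the Hilbert tensor product of $J$ copies of $H$. For a function $F$ on $\mathcal X$, the marginal $F_j$ is its integral over all variables except $x_j$.

**Assumption 1.** Each $\pi_k^\star$ is positive. Each $\psi_{kj}^\star$ belongs to $H$ and is positive on $[0,1]$. If $K^\star\ge2$, then $\psi_{1j}^\star,\dots,\psi_{K^\star j}^\star$ are linearly independent for at least three values of $j$.

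Under this assumption, (1) is the only representation of $g^\star$ by at most $K^\star$ product densities. Indeed, the bivariate marginals of the three variables have rank $K^\star$, Theorem 8 of Allman et al. (2009) applies to their joint law, and the other densities are then determined by linear independence.

Put $g=g^\star$, $g_k=\pi_k^\star\psi_k^\star$, $w_k=g_k/g$ and $\lambda_{kj}=(\ln\psi_{kj}^\star)'$. Let $\mathbb A$ be the space of $K^\star$-tuples $a$ of square-integrable additive functions $a_k(x)=\sum_ja_{kj}(x_j)$, and set

$$
\bar a=\sum_kw_ka_k,\qquad\langle a,b\rangle=\sum_k\int g_ka_kb_k,\qquad\|a\|^2=\langle a,a\rangle,\qquad\|a\|_H=\sum_k\|a_k\|_{\mathbb H}.
$$

We share the mean of $a_k$ equally among its summands. The two norms are then equivalent to the sums of the $L_2$ norms and of the $H$ norms of the $a_{kj}$. The functions $g\bar a=\sum_kg_ka_k$ form the tangent space $\mathcal T$ of the model.

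**Lemma 1.** *Under Assumption 1, there is $c>0$ such that $P\bar a^2\ge c\|a\|^2$ on $\mathbb A$. If $G_1,\dots,G_{K^\star}$ have marginals in $H$, a unique $a\in\mathbb A$ satisfies $P[\bar a\bar b]=\sum_k\int G_kb_k$ for all $b\in\mathbb A$. Moreover, $\|a\|_H\le C\sum_{k,j}\|(G_k)_j\|_H$.*

For $F\in\mathbb H$, let $AF$ be this solution when $G_k=w_kF$. Thus $g\,\overline{AF}$ is the projection of $F$ on $\mathcal T$ in $L_2(1/g)$.

Let $\mathcal D$ be the set of product densities $\psi$ with $\sqrt{\psi_j}\in H$ for all $j$. The Fisher information is $I(\psi)=\sum_jI(\psi_j)$, where $I(f)=4\|(\sqrt f)'\|_2^2$. Its version relative to $\psi_k^\star$ is

$$
I_k(\psi)=\sum_jI_{kj},\qquad I_{kj}=4\int\psi_{kj}^\star\Big\{\Big(\sqrt{\psi_j/\psi_{kj}^\star}\Big)'\Big\}^2 .
$$

The derivative of $I$ at $\psi_k^\star$ is the linear form

$$
\Lambda_k(F)=\sum_j\int(2\lambda_{kj}F_j'-\lambda_{kj}^2F_j),
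$$

and expanding the square gives $I_k=I-\Lambda_k$ on $\mathcal D$. Define

$$
\Lambda(F)=\sum_k\Lambda_k\{g_k(AF)_k\},\qquad\mathcal E=I-\Lambda,\qquad\gamma^\star=\inf_{\psi\in\mathcal D^\circ}\frac{\mathcal E(\psi)}{\min_kI_k(\psi)},\tag{2}
$$

where $\mathcal D^\circ$ is $\mathcal D$ without the true components.

The quantity $I(\psi)$ is the cost of adding $\psi$ as a new component. The quantity $\Lambda(\psi)$ is the cost of imitating it, as well as possible, by deforming the true components. The condition $\gamma^\star>0$ says that deformation is always cheaper.

Let $\Delta_k\psi=\psi-\psi_k^\star\{1+\sum_j(\psi_j/\psi_{kj}^\star-1)\}$. This function has zero marginals, and $\Lambda=\Lambda_k$ on additive multiples of $\psi_k^\star$. Hence, for every $k$,

$$
\mathcal E(\psi)=I_k(\psi)-\Lambda(\Delta_k\psi).\tag{3}
$$

## 3 Estimation with a free number of components

### 3.1 Smoothing operator and objective function

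We use the Gaussian kernel, reflected at the endpoints so that it keeps unit mass. Extend $f$ to an even function of period 2 and set $S_sf(x)=\mathbb Ef(x+\sqrt s\,\xi)$, with $\xi$ standard normal. This semigroup has a positive symmetric kernel $\mathcal K_s(x,y)$. **Throughout, $t=h^2$.**

For a product density $\psi$ and a finitely supported distribution $Q$ on product densities, let

$$
\mathcal N\psi=\prod_j\exp(S_t\ln\psi_j),\qquad f_Q=\int\mathcal N\psi\,dQ(\psi),\qquad\ell_n(Q)=\mathbb P_n\ln f_Q .
$$

No regularity is imposed on the atoms of $Q$. Let $\mathcal M_\epsilon$ be the set of $Q$ whose atoms all have mass at least $\epsilon$, so that $\mathcal M_0$ contains every finite mixture. The true mixing distribution is $Q^\star$.

**Assumption 2.** The bandwidth satisfies $h\to0$ and $\liminf nh^4>0$.

We measure roughness by

$$
\mathcal R_s(u)=\|u\|_2^2-\|S_su\|_2^2,\qquad q(\psi)=t^{-1}\sum_j\mathcal R_t(\sqrt{\psi_j})\le J/t .
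$$

Put $\psi^\sharp=\prod_j(S_t\sqrt{\psi_j})^2$ and $f_Q^\sharp=\int\psi^\sharp dQ$. Jensen's inequality and the definition of $q$ give

$$
\mathcal N\psi\le\psi^\sharp,\qquad\int\psi^\sharp\le1-tq(\psi)/J.\tag{4}
$$

**Lemma 2.** *Under Assumptions 1 and 2, let $N=O(nh^4)$. There is a constant $L_0$ such that, with probability tending to one, every $Q$ with at most $N$ atoms and $\ell_n(Q)\ge\ell_n(Q^\star)$ satisfies*

$$
\int q\,dQ\le L_0,\qquad\|f_Q^\sharp-g\|_1\le L_0h,\qquad\mathbb P_n\ln(f_Q^\sharp/f_Q)\le L_0t .
$$

### 3.2 The estimator that knows the number of components

Let $\widehat Q=\sum_k\hat\pi_k\delta_{\hat\psi_k}$ maximize $\ell_n$ among distributions with at most $K^\star$ atoms. Put $\hat f=f_{\widehat Q}$ and $\hat w_k=\hat\pi_k\mathcal N\hat\psi_k/\hat f$. Let $M_k$ be the measure $M_k(F)=\mathbb P_n[\hat w_kF]/\hat\pi_k$, with marginals $m_{kj}$. The maximizer exists and is a fixed point of the algorithm of Levine et al. (2011):

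$$
\hat\pi_k=\mathbb P_n\hat w_k,\qquad\hat\psi_{kj}=S_tm_{kj}.\tag{5}
$$

Define $\mathbb W_n(F)=\mathbb G_n(F/g-\overline{AF})$, a random linear form that vanishes on $\mathcal T\cap\mathbb H$. In uniform statements, the $O_P$ and $o_P$ factors do not depend on the function being varied.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold after relabeling.*

1. *For each fixed $p\ge1$, $\sup_{t/p\le s\le t}\|S_sm_{kj}-\psi_{kj}^\star\|_\infty=o_P(1)$.*
2. *We have $\hat\pi_k-\pi_k^\star=O_P(h^2)$ and $\|\hat\psi_{kj}-\psi_{kj}^\star\|_2=O_P(e_h+(nh)^{-1/2})$, where $e_h=o(h)$. If the $\psi_{kj}^\star$ are $C^2$ with zero derivative at the endpoints, then $e_h=O(h^2)$.*
3. *Uniformly in $F\in\mathbb H$,*

$$
\mathbb P_n[F/\hat f]=\int F+\frac t2\Lambda(F)+n^{-1/2}\mathbb W_n(F)+o_P(t)\|F\|_{\mathbb H}.\tag{6}
$$

## 4 Controlling the gain from additional components

Let $D_n(\psi)=\mathbb P_n[\mathcal N\psi/\hat f]$. By (5), $D_n(\hat\psi_k)=1$. Since $\ln y\le y-1$, every $Q$ satisfies

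$$
\ell_n(Q)-\ell_n(\widehat Q)\le\int(D_n-1)\,dQ.\tag{7}
$$

Conversely, if $D_n(\psi)>1$, adding $\psi$ to $\widehat Q$ with a small weight increases $\ell_n$. We therefore need to bound $D_n$. The first bound handles rough densities.

**Proposition 2.** *Let $\rho_n(q)^2=q^{J/2-2}\ln(eq)/(nh^4)$. Under Assumptions 1 and 2, uniformly over product densities with $q=q(\psi)\ge1$,*

$$
D_n(\psi)-1\le-tq\Big[\frac1J-O_P(1)\big\{q^{-1/4}+\rho_n(q)+\rho_n(q)^2\big\}\Big].
$$

The second bound has no additive remainder. This is essential, because $D_n-1$ vanishes at the fitted components.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold and that $\gamma^\star>0$. For any $L$ and $\kappa\in(0,1)$, there is $L'$ such that the following holds with probability tending to one. For every product density $\psi\notin\{\hat\psi_1,\dots,\hat\psi_{K^\star}\}$ with $q(\psi)\le L$, there is $\tilde\psi\in\mathcal D$ with $I(\tilde\psi)\le L'$ and*

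$$
D_n(\psi)-1<-(1-\kappa)\frac t2\mathcal E(\tilde\psi)+n^{-1/2}\mathbb W_n(\tilde\psi).
$$

Together these bounds give the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, $\gamma^\star>0$, $h\to0$ and $nh^4\to\infty$. Let $\epsilon_n\ge0$ satisfy $\limsup\epsilon_n<\min_k\pi_k^\star$. Assume either*

$$
\text{(a) } nh^J/\ln n\to\infty\qquad\text{or}\qquad\text{(b) } \epsilon_n^{J/2}nh^4\to\infty .
$$

*Then, with probability tending to one, $\ell_n$ has a unique maximizer over $\mathcal M_{\epsilon_n}$. This maximizer has exactly $K^\star$ atoms and equals $\widehat Q$, so it has the rates of Proposition 1.*

In case (a) one may take $\epsilon_n=0$. A global fit with any $K>K^\star$ then only duplicates components or gives them zero weight, and the smoothed likelihood ratio statistic for $K^\star$ against $K$ is exactly zero.

With $h\asymp n^{-1/5}$, case (a) covers $J\le4$. Case (b) covers every $J$, for instance with $\epsilon_n=1/\ln n$.

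## 5 Mixtures with a positive index

**Theorem 2.** *Under Assumption 1, the following hold.*

1. *If $K^\star=1$, then $\gamma^\star=1$.*
2. *Suppose that $\pi_k^\star\ge1/C_0$, that each $\ln\psi_{kj}^\star$ and its first two derivatives are bounded by $C_0$, and that $\sum_j\|\psi_{kj}^\star-\psi_{lj}^\star\|_1^2\ge J/C_0$ for $k\ne l$. Then $\gamma^\star\ge1/2$ once $J$ exceeds a constant depending only on $C_0$.*
3. *Fix $J$ and the proportions, and let $\psi_{kj}^\star\propto e^{-\beta U_{kj}}$. Suppose that $U_{kj}\in C^2[0,1]$, that $U_{kj}''>0$, and that $U_{kj}$ attains its minimum value $0$ at $\mu_{kj}\in(0,1)$. Suppose also that $\sum_jU_{kj}(x_j)<\sum_jU_{lj}(x_j)$ whenever $l\ne k$ and $x$ differs from $\mu_k=(\mu_{kj})_j$ in at most one coordinate. Then $\gamma^\star>0$ for all large $\beta$.*

Part 3 includes, for $J=3$, two truncated spherical Gaussians with a small common variance, centered at $(\frac15,\frac15,\frac15)$ and $(\frac45,\frac45,\frac45)$.

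The index can also be negative. If $Q$ is another representation of $g$ with atoms in $\mathcal D$, linearity of $\Lambda$ gives

$$
\int\mathcal E\,dQ=\int I\,dQ-\int I\,dQ^\star .
$$

Take two equally weighted components $\prod_{j=1}^3(1\pm\varepsilon a_j\cos\pi x_j)$, with $a=(5,1,1)$. The same density is a mixture of the six products

$$
(1\pm\varepsilon\sqrt{11}\cos\pi x_i)(1\pm\varepsilon\sqrt{11}\cos\pi x_j),\qquad i<j,
$$

where the two signs agree and the weights are $a_ia_j/22$. As $\varepsilon\to0$, the average Fisher informations of the two representations are equivalent to $27\pi^2\varepsilon^2/2$ and $22\pi^2\varepsilon^2/2$. Thus $\gamma^\star<0$ for small $\varepsilon$.

## 6 Sharpness of the conditions

Let $\widehat K$ be the smallest number of atoms of a maximizer of $\ell_n$ over $\mathcal M_0$. Let $\mathbb W$ be the centered Gaussian element of the dual space $\mathbb H^*$ with $\operatorname{Var}\mathbb W(F)=P(F/g-\overline{AF})^2$. When $\gamma^\star>0$, define

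$$
\Xi=\sup_{\psi\in\mathcal D^\circ}\frac{2\mathbb W(\psi)}{\mathcal E(\psi)}.\tag{8}
$$

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

1. *If $\gamma^\star<0$ and $nh^4\to\infty$, then $\Pr(\widehat K>K^\star)\to1$.*
2. *If $nh^J/\ln n\to0$, then $\Pr(\widehat K>K^\star)\to1$.*
3. *Let $J\le3$ and $\gamma^\star>0$. Then $\Xi$ is almost surely finite. If $\sqrt n\,h^2\to\tau\in(0,\infty)$, where $\tau$ is a continuity point of the law of $\Xi$, then*
$$
\Pr(\widehat K=K^\star)\to\Pr(\Xi\le\tau)<1 .
$$

For a single component this yields an analogue of the critical bandwidth that Silverman (1981) introduced for counting modes.

**Corollary 1.** *For a fixed sample, if $\widehat K=1$ at some bandwidth, then $\widehat K=1$ at every larger one. Let $\hat h$ be the infimum of these bandwidths, and suppose that Assumption 1 holds with $K^\star=1$. For $J\le3$, $\sqrt n\,\hat h^2$ converges in law to $\Xi$. For $J\ge4$, $\hat h$ is of exact order $(\ln n/n)^{1/J}$ in probability.*

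## 7 Conclusion

The nonlinear smoother was introduced to obtain a monotone algorithm. It also selects the number of components, under conditions that are necessary apart from boundary cases. When the selection succeeds, nothing is lost by not knowing that number.

The cases $\gamma^\star=0$ and $nh^J\asymp\ln n$ are not decided here. Our results concern global maximizers and positive densities on a compact set. They do not show that the iterative algorithm avoids local maxima. Finally, $\sqrt n\,h^2$ grows only like $n^{1/10}$ at the usual bandwidth, so the critical regime of Theorem 3 may be the better guide at moderate sample sizes.

## Appendix A. Preliminary results

The constants $c,C>0$ may change from line to line. We use that $H$ is an algebra, that $\|f\|_\infty^2\le C\|f\|_2\|f\|_H$, and that $\|F\|_\infty\le C\|F\|_{\mathbb H}$.

For $\psi\in\mathcal D$, the function $\sqrt{\psi_j/\psi_{kj}^\star}$ equals 1 somewhere. Its distance to 1 in $H$ is therefore at most $CI_{kj}^{1/2}$, and

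$$
\|\psi_j/\psi_{kj}^\star-1\|_H\le C(I_{kj}^{1/2}+I_{kj}),\qquad\|\psi_j-\psi_{kj}^\star\|_1\le CI_{kj}^{1/2}.\tag{A.1}
$$

The algebra property also gives $1+I_k(\psi)\asymp1+I(\psi)$.

**Proof of Lemma 1.** The first claim is trivial if $K^\star=1$. Otherwise, for each of the three variables $i$ in Assumption 1, choose bounded functions $\chi_{ki}$ with $\int\chi_{ki}\psi_{li}^\star=\mathbf 1\{k=l\}$.

Given $j$, take two of these variables $i,i'\ne j$, and integrate $g\bar a\,\chi_{ki}\chi_{ki'}$ over $x_{-j}$. Each summand of $a_l$ involves only one variable, so the terms with $l\ne k$ vanish. What remains is $\pi_k^\star\psi_{kj}^\star(a_{kj}+\text{constant})$. Thus $\|g\bar a\|_2$ controls the centered summands. It then controls the means, by linear independence of the $g_k$. This proves the first claim.

Riesz's theorem now gives existence, uniqueness and the bound on $\|a\|$. The defining equations read

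$$
\sum_l(gw_kw_l)_j\,a_{lj}=(G_k)_j-\sum_l\sum_{i\ne j}(gw_kw_la_{li})_j .
$$

The matrix on the left has entries in $H$. It is positive definite at every $x_j$, because the functions $g_k(x_j,\cdot)$ are linearly independent. Its inverse therefore has entries in $H$. Since $|\partial_j(gw_kw_l)|\le C\sum_m|\lambda_{mj}(x_j)|$, the last sum has $H$ norm at most $C\|a\|$. ∎

The same derivative bound for $w_k$ gives $\|AF\|_H\le C\|F\|_{\mathbb H}$, so $\Lambda\in\mathbb H^*$. For a product $F=\prod_jf_j$, it also gives

$$
\|AF\|_H\le C\sum_j\|f_j\|_H\prod_{i\ne j}\|f_i\|_1.\tag{A.2}
$$

The operator $S_s$ multiplies $\cos(\pi mx)$ by $e^{-s\pi^2m^2/2}$. Expanding in this basis gives $\|S_tf-f\|_2\le h\|f'\|_2$ and $\|S_tf\|_H\le\min(\|f\|_H,C\|f\|_2/h)$. It also gives

$$
\max\{t\|(S_tu)'\|_2^2,\ \|u-S_tu\|_2^2\}\le\mathcal R_t(u)\le\min\{\|u\|_2^2,\ t\|u'\|_2^2,\ 2\mathcal R_{t/2}(u)\}.\tag{A.3}
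$$

Moreover, $\mathcal R_s$ increases with $s$. For fixed $f\in H$, dominated convergence yields

$$
\begin{gathered}
\|S_tf-f\|_H=o(1),\qquad\|S_tf-f\|_2=o(h),\\
\int(S_tf-f)b=-\frac t2\int f'b'+o(t)\|b\|_H.
\end{gathered}\tag{A.4}
$$

The next lemma replaces the geometric mean in $\mathcal N$ by a power mean. Its proof uses standard semigroup computations (Bakry et al., 2014).

**Lemma 3.** *Let $p\ge2$ and let $y\in L_2$ be nonnegative and nonzero. Put $r_s=(S_sy^{2/p})^p$ and $\delta(s)=\int y^2-\int r_s$. For $s>0$:*

1. *$\exp(S_s\ln y^2)\le r_s\le S_sy^2$, and $\mathcal R_s(y)\le\delta(s)\le(p-1)\mathcal R_s(y)$.*
2. *$sI(r_s)\le p^2\delta(s)$, and $\|r_s-y^2\|_1\le\delta(s)+3\|y\|_2\mathcal R_s(y)^{1/2}$.*
3. *For every finite measure $m$,*
$$
\int y^2S_sm-\int r_s\,dm=\frac{p-1}{2p}\int_0^s\!\!\int\frac{(r_u')^2}{r_u}\,S_{s-u}m\,dx\,du .
$$

*Proof.* Let $v=y^{2/p}$. Jensen's inequality gives all of part 1 except the last bound. For that bound, Hölder's inequality and the arithmetic–geometric mean inequality give

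$$
(S_sy)^2\le r_s^{1/(p-1)}(S_sy^2)^{(p-2)/(p-1)}\le\frac{r_s+(p-2)S_sy^2}{p-1},
$$

and we integrate.

Next, $(S_sv)'(x)=s^{-1/2}\mathbb E[\xi v(x+\sqrt s\xi)]$, so $s\{(S_sv)'\}^2\le S_sv^2-(S_sv)^2$. Multiply by $p^2(S_sv)^{p-2}$, use $(S_sv)^{p-2}S_sv^2\le S_sv^p$, and integrate. This proves the first bound in part 2. The second follows from $\|S_sy^2-r_s\|_1=\delta(s)$, the Cauchy–Schwarz inequality, and

$$
\iint\mathcal K_s(x,x')\{y(x)-y(x')\}^2\,dx\,dx'=2\mathcal R_{s/2}(y).
$$

For part 3, integrate the identity $\partial_uS_{s-u}r_u=-\frac{p-1}{2p}S_{s-u}\{(r_u')^2/r_u\}$. ∎

**Lemma 4.** *Let $\phi$ be a fixed bounded measurable function on $\mathcal X$.*

1. *The random forms $F\mapsto\mathbb G_n(\phi F)$ are tight in $\mathbb H^*$, and $\mathbb W_n$ converges in law to $\mathbb W$ in $\mathbb H^*$. For every tight sequence $Z_n$ in $\mathbb H^*$ and every $\delta_n=o_P(1)$,*
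$$
\sup\{|Z_n(F)|:\|F\|_{\mathbb H}\le1,\ \|F\|_1\le\delta_n\}=o_P(1).
$$
2. *Uniformly in $q\ge1$ and in $f_j\in H$ with $\|f_j\|_1\le1$ and $\|f_j'\|_1\le\sqrt q$,*
$$
\Big|(\mathbb P_n-P)\Big(\phi\prod_jf_j\Big)\Big|\le O_P(1)(\sqrt z+z),\qquad z=q^{J/2}\ln(eq)/n .
$$

*Proof.* The forms in part 1 are normalized sums of bounded i.i.d. elements of a separable Hilbert space, so the central limit theorem applies. The variance of $\mathbb W$ is as stated because $F/g-\overline{AF}$ has mean zero. Integrals against bounded functions are dense in $\mathbb H^*$. Covering a compact set by finitely many small balls centered at such forms proves the last claim of part 1.

For part 2, let $B$ be a dyadic cube of side $\sigma=2^{-i}$. Let $Z_B$ be the supremum of $|(\mathbb P_n-P)(\phi\mathbf 1_{B'})|$ over boxes $B'\subset B$. The maximal inequality for VC classes gives $\mathbb EZ_B\le C(\sigma^J/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By Talagrand's inequality (Bousquet, 2002), for $x\ge1$,

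$$
\Pr\big[Z_B>C\{(\sigma^Jx/n)^{1/2}+x/n\}\big]\le e^{-x}.
$$

Take $x=x_0(1+i)$. The sum of these probabilities over all dyadic cubes tends to zero as $x_0\to\infty$.

Now choose $\sigma\asymp q^{-1/2}$. On each dyadic interval, write $f_j$ as its left endpoint value plus the integral of $f_j'$. This represents $f_j$ as a signed mixture of indicators of subintervals, with total mass at most $\|f_j\|_1/\sigma+2\|f_j'\|_1\le C/\sigma$. The quantity to be bounded is therefore at most $C\sigma^{-J}\max_BZ_B$. ∎

## Appendix B. Control of the estimator that knows the number of components

We first recall why maximizers exist. For an $n\times K$ stochastic matrix $W$,

$$
\ell_n(Q)\ge\frac1n\sum_{i,k}W_{ik}\ln\frac{\pi_k\mathcal N\psi_k(X_i)}{W_{ik}},
$$

with equality at the posterior weights. For fixed $W$, Gibbs' inequality shows that the right side is maximized by (5) with $W$ in place of $\hat w$, uniquely on the components of positive weight. The maximal value is continuous in $W$, because $\mathcal K_t$ is bounded above and below. Compactness gives a maximizer with at most $K$ atoms, and every maximizer satisfies (5). By Carathéodory's theorem, $n+1$ atoms suffice to maximize over $\mathcal M_0$.

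Let $S_t$ act on functions on $\mathcal X$ in each variable. Put $\alpha_k=(S_t-1)\ln g_k$, and define

$$
|a|_h=\|a\|+h\|a\|_H,\qquad e_h=|\alpha|_h+\sum_k\|S_tg_k-g_k\|_2 .
$$

By (A.4), $e_h=o(h)$. Under the additional smoothness in Proposition 1, the cosine expansion gives $e_h=O(h^2)$.

**Proof of Lemma 2.** By Jensen's inequality, $\ln(f_{Q^\star}/g)\ge\bar\alpha$. By (A.4), $P\bar\alpha=O(t)$ and $P\bar\alpha^2=o(t)$. Thus $\mathbb P_n\ln(f_{Q^\star}/g)\ge-Ct$ with probability tending to one.

The unit ball of $H$ has a $t$-net in supremum norm with at most $e^{C/t}$ elements (Birman and Solomjak, 1967). For an atom $\psi$, (A.3) shows that $z_j=S_t\sqrt{\psi_j}$ satisfies

$$
\|z_j\|_H\le m:=\big\lceil\sqrt{1+q(\psi)}\big\rceil\le C/h .
$$

Use the net to replace $z_j$ by a function between $z_j$ and $z_j+2mt$. Round the weights of $Q$ up to multiples of $t/N$, which leaves at most $(C/t)^N$ weight vectors. With $\bar q=\int q\,dQ$, we obtain a function $U\ge f_Q^\sharp$ such that

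$$
\int(U-f_Q^\sharp)\le Ct\sqrt{1+\bar q}.
$$

The function $U$ belongs to a fixed family whose log-cardinality is at most $CN/t\le Cnt$.

Apply Markov's inequality to $\prod_i\sqrt{U/g}(X_i)$ and take a union bound. With probability at least $1-e^{-nt}$, every $U$ in the family satisfies

$$
\mathbb P_n\ln(U/g)\le2\ln\int\sqrt{Ug}+Ct\le\int U-1-\|\sqrt U-\sqrt g\|_2^2+Ct .
$$

Together with (4), this gives

$$
-Ct\le\mathbb P_n\ln\frac{f_Q}g\le\mathbb P_n\ln\frac{f_Q^\sharp}g\le-\frac{t\bar q}J+Ct\sqrt{1+\bar q}-\|\sqrt U-\sqrt g\|_2^2 .
$$

The three claims follow. ∎

**Proof of Proposition 1.** *Step 1: uniform consistency.* Consider any sequence of distributions with at most $K^\star$ atoms that satisfy the bounds of Lemma 2. Along a subsequence the weights converge. For each atom with a positive limiting weight, the functions $S_t\sqrt{\psi_j}$ are bounded in $H$. Along a further subsequence they converge uniformly to functions of unit $L_2$ norm. The limit is a representation of $g$, and hence is $Q^\star$.

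After relabeling, therefore, $\hat\pi_k\to\pi_k^\star$ in probability. Also $w_k^\sharp=\hat\pi_k\hat\psi_k^\sharp/f^\sharp_{\widehat Q}$ converges uniformly to $w_k$ in probability. Since $w_k^\sharp\ge\hat w_k\hat f/f^\sharp_{\widehat Q}$,

$$
\mathbb P_n\sum_k|\hat w_k-w_k^\sharp|\le2\,\mathbb P_n\ln(f^\sharp_{\widehat Q}/\hat f)=O_P(t).
$$

For $t/p\le s\le t$, we have $\mathcal K_s\le C/h$ and $\|\mathcal K_s(\cdot,y)\|_H\le Ch^{-3/2}$. In the formula

$$
\hat\pi_kS_sm_{kj}(y)=\mathbb P_n[\hat w_k(x)\mathcal K_s(x_j,y)],
$$

replace $\hat w_k$ by $w_k^\sharp$, then by $w_k$, and finally replace $\mathbb P_n$ by $P$. By Lemma 4, the errors are uniformly $O_P(h)$, $o_P(1)$ and $O_P(n^{-1/2}h^{-3/2})$. The resulting function $\pi_k^\star S_s\psi_{kj}^\star$ tends uniformly to $\pi_k^\star\psi_{kj}^\star$. This proves part 1.

*Step 2: rate of convergence.* Define $\zeta,\eta\in\mathbb A$ by $\hat\pi_k\hat\psi_k=g_ke^{\zeta_k}$ and $\hat\pi_k\mathcal N\hat\psi_k=g_ke^{\eta_k}$. Then $\eta=S_t\zeta+\alpha$, and both $\zeta$ and $\eta$ are uniformly $o_P(1)$. By (5),

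$$
\sum_k\int g_ke^{\zeta_k}b_k=\mathbb P_n\sum_k\hat w_kS_tb_k\qquad(b\in\mathbb A).
$$

We have $\hat w_k=w_k(1+\eta_k-\bar\eta)+O(|\eta|^2)$, where $|\cdot|$ is the pointwise Euclidean norm. Put $\Gamma(a,b)=\sum_kw_ka_kb_k-\bar a\bar b$. Expanding both sides gives

$$
\begin{aligned}
\langle\zeta,b\rangle-\mathbb P_n\Gamma(\eta,S_tb)={}&P\,\overline{S_tb-b}+(\mathbb P_n-P)\overline{S_tb}\\
&+O\big(P[|\zeta|^2|b|]+\mathbb P_n[|\eta|^2|S_tb|]\big).
\end{aligned}\tag{B.1}
$$

For nonzero $a$ and $b$, the function $ta_kb_l/(|a|_h|b|_h)$ is bounded in $\mathbb H$ and has $L_1$ norm $O(t)$. Since $n^{-1/2}=O(t)$, Lemma 4 gives, for fixed bounded $\phi$,

$$
(\mathbb P_n-P)(\phi a_kb_l)=o_P(1)|a|_h|b|_h.\tag{B.2}
$$

Take $b=\zeta$ in (B.1), and note that $|S_t\zeta|_h\le C\|\zeta\|$. Jensen's inequality and the uniform convergence of $S_tg_k/g_k$ to 1 give $\|S_t\zeta\|\le(1+o(1))\|\zeta\|$. By Lemma 1,

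$$
P\Gamma(S_t\zeta,S_t\zeta)\le(1-c+o(1))\|\zeta\|^2 .
$$

With (B.2), the left side of (B.1) is thus at least $(c-o_P(1))\|\zeta\|^2-O_P(e_h)\|\zeta\|$.

On the right side, the first term is $O(e_h)\|\zeta\|$. The second is $O_P((nh)^{-1/2})\|\zeta\|$, by the integrated variance of a kernel estimator. The remainder is $o_P(1)(\|\zeta\|+e_h)\|\zeta\|$, by (B.2). Hence $\|\zeta\|=O_P(e_h+(nh)^{-1/2})$, which is the claimed rate for the densities. In particular,

$$
\|\zeta\|+\|\eta\|=o_P(h),\qquad\|\eta\|_H=o_P(1),\qquad\mathbb P_n|\eta|^2=o_P(t).\tag{B.3}
$$

*Step 3: expansion.* Now let $\|b\|_H\le1$ in (B.1). By (B.3) and Lemma 4, each of the following operations costs $o_P(t)$:

- dropping the remainder;
- replacing $\mathbb P_n\Gamma(\eta,S_tb)$ by $P\Gamma(\eta,b)=\langle\eta,b\rangle-P[\bar\eta\bar b]$;
- replacing $(\mathbb P_n-P)\overline{S_tb}$ by $(\mathbb P_n-P)\bar b$;
- replacing $\langle\zeta,b\rangle$ by $\langle S_t\zeta,b\rangle=\langle\eta-\alpha,b\rangle$.

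By (A.4), $\langle\alpha,b\rangle+P\,\overline{S_tb-b}=-\frac t2\sum_k\Lambda_k(g_kb_k)+o(t)$. Therefore

$$
P[\bar\eta\bar b]=-\frac t2\sum_k\Lambda_k(g_kb_k)+n^{-1/2}\mathbb G_n\bar b+o_P(t)\|b\|_H.\tag{B.4}
$$

By Lemma 1, $\int g_k\eta_k=P[\bar\eta\bar b]$ for a fixed $b$ with $\|b\|_H<\infty$. It follows that $\hat\pi_k-\pi_k^\star=\int g_k(\eta_k-\alpha_k)+o_P(t)=O_P(t)$.

Finally, $g/\hat f=1-\bar\eta+O(|\eta|^2)$. By (B.3) and Lemma 4,

$$
\mathbb P_n[F/\hat f]=\mathbb P_n[F/g]-\int F\bar\eta+o_P(t)\|F\|_{\mathbb H}.
$$

Since $\int F\bar\eta=P[\bar\eta\,\overline{AF}]$, taking $b=AF$ in (B.4) proves (6). ∎

## Appendix C. Control of the gain from additional components

**Proof of Proposition 2.** Write $F=\psi^\sharp=\prod_jf_j$, with $f_j=(S_t\sqrt{\psi_j})^2$. By (A.3),

$$
\|f_j\|_1\le1,\qquad\|f_j'\|_1\le2\sqrt q,\qquad\|f_j\|_\infty\le3\sqrt q,\qquad\|f_j\|_H\le Cq^{3/4}.
$$

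With probability tending to one, $g/\hat f\le e^{-\bar\eta}\le1-\bar\eta+\bar\eta^2$. Then

$$
D_n(\psi)\le\mathbb P_n\big[(F/g)(1-\bar\eta+\bar\eta^2)\big].
$$

Consider first this expression with $P$ in place of $\mathbb P_n$. By (4), $\int F\le1-tq/J$. By (B.4) and (A.2), $\int F\bar\eta=O_P(t)q^{3/4}$. By (B.3),

$$
\int F\bar\eta^2\le C\sum_{k,j}\|\eta_{kj}\|_2^2\|f_j\|_\infty=o_P(t)\sqrt q .
$$

For the centered part, expand the integrand into finitely many terms $\phi\prod_j\tilde f_j$. Here $\phi$ is one of $1/g$, $w_k/g$ and $w_kw_l/g$, and $\tilde f_j$ is $f_j$ times at most two of the functions $\eta_{kj}$. By (B.3), $\|\tilde f_j\|_1\le C$ and $\|\tilde f_j'\|_1\le C\sqrt q$. Lemma 4 bounds the centered part by $O_P(1)(\sqrt z+z)$, where $\sqrt z=tq\rho_n(q)$. Since $tq\le J$, the result follows. ∎

**Proof of Proposition 3.** Fix $p\ge2$, to be chosen in Step 4, and put $\vartheta=1-1/p$. Until that step, constants may depend on $L$ and $p$. All bounds are uniform in $\psi$, on an event of probability tending to one. Let $k$ minimize $\|\psi-\psi_k^\star\|_1$.

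*Step 1: two regular versions of the ratio $\psi_j/\hat\psi_{kj}$.* Fix $j$ and let $y=(\psi_j/\hat\psi_{kj})^{1/2}$. By (A.3) and Proposition 1, $y$ is within $Ch$ in $L_2$ of $(S_t\sqrt{\psi_j})/\sqrt{\psi_{kj}^\star}$, which is bounded in $H$. Hence $\mathcal R_t(y)\le Ct$.

With the notation of Lemma 3, define

$$
\iota_j=\frac1{\vartheta t}\int_0^{\vartheta t}\!\!\int\psi_{kj}^\star\frac{(r_s')^2}{r_s}\,dx\,ds,\qquad\iota=\sum_j\iota_j .
$$

Lemma 3, with $m$ equal to Lebesgue measure, and (A.3) give

$$
t\iota_j\asymp\delta(\vartheta t)\asymp\mathcal R_t(y)\asymp\delta(t).
$$

Thus $\iota_j\le C$, and $\iota_j=0$ only if $\psi_j=\hat\psi_{kj}$. In particular, $\iota>0$.

Choose $s\in(0,\vartheta t)$ at which the inner integral is at most $\iota_j$. Put $R_j=r_t$ and $\tilde R_j=r_s$. By Lemma 3, both functions have bounded integral and Fisher information at most $C\iota_j$. They are therefore bounded, and

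$$
\|R_j'\|_2+\|\tilde R_j'\|_2\le C\sqrt{\iota_j},\qquad\|R_j-y^2\|_1+\|\tilde R_j-y^2\|_1\le Ch\sqrt{\iota_j}.\tag{C.1}
$$

Part 1 of Lemma 3 gives $\mathcal N\psi\le\mathcal N\hat\psi_k\prod_jR_j$. Hence $D_n(\psi)\le M_k(\prod_jR_j)$.

*Step 2: loss in the marginals.* By (5), $\int y^2S_tm_{kj}=1$ exactly. Apply part 3 of Lemma 3 with $m=m_{kj}$, and keep only the times $u\le\vartheta t$. Part 1 of Proposition 1 yields

$$
1-m_{kj}(R_j)\ge(\vartheta^2-o_P(1))\,t\iota_j/2 .
$$

Consequently,

$$
\prod_jm_{kj}(R_j)\le1-(\vartheta^2-o_P(1))\,t\iota/2.\tag{C.2}
$$

*Step 3: gain from the interactions.* Write $R_j=c_j(1+b_j)$ and $\tilde R_j=\tilde c_j(1+\tilde b_j)$, where

$$
\int b_j\,\mathcal N\hat\psi_{kj}=0,\qquad\int\tilde b_j\,\psi_{kj}^\star=0 .
$$

The function $\mathcal N\hat\psi_{kj}$ converges uniformly to $\psi_{kj}^\star$ in probability. By (C.1), $c_j$ and $\tilde c_j$ are $1+o_P(1)$, and

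$$
\|b_j\|_H+\|\tilde b_j\|_H\le C\sqrt{\iota_j},\qquad\|b_j-\tilde b_j\|_1=o_P(1)\sqrt{\iota_j}.
$$

Let $B=\prod_j(1+b_j)-1-\sum_jb_j$, and let $\tilde\psi=\psi_k^\star\prod_j(1+\tilde b_j)\in\mathcal D$. Every term of $B$ and of $\Delta_k\tilde\psi$ contains at least two centered factors. With (B.3), this gives $\int B\,\mathcal N\hat\psi_k=0$ and

$$
\|B\,\mathcal N\hat\psi_k\|_{\mathbb H}+\|\Delta_k\tilde\psi\|_{\mathbb H}\le C\iota,\qquad\|B\,\mathcal N\hat\psi_k-\Delta_k\tilde\psi\|_1=o_P(1)\iota .
$$

Put $T_n=\frac t2\Lambda+n^{-1/2}\mathbb W_n$, so that $T_n/t$ is tight in $\mathbb H^*$. Since $M_k(F)=\mathbb P_n[F\,\mathcal N\hat\psi_k/\hat f]$, (6) and Lemma 4 give

$$
M_k(B)=T_n(\Delta_k\tilde\psi)+o_P(t)\iota,\qquad m_{kj}(b_j)=O_P(t)\sqrt{\iota_j}.
$$

The constant and linear terms cancel exactly in the following difference, so

$$
\begin{aligned}
M_k\Big(\prod_jR_j\Big)-\prod_jm_{kj}(R_j)&=\Big(\prod_jc_j\Big)\{M_k(B)+O_P(t^2)\iota\}\\
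&=T_n(\Delta_k\tilde\psi)+o_P(t)\iota.
\end{aligned}\tag{C.3}
$$

*Step 4: conclusion.* The choice of $s$ gives $I_k(\tilde\psi)\le(1+o_P(1))\iota$, so $I(\tilde\psi)$ is bounded. Also $\mathbb W_n(\Delta_k\tilde\psi)=\mathbb W_n(\tilde\psi)$. Combine (C.2), (C.3) and (3). Since $\vartheta^2>1-2/p$ and $\iota>0$,

$$
D_n(\psi)-1<-\frac t2\Big\{\mathcal E(\tilde\psi)-\frac2pI_k(\tilde\psi)\Big\}+n^{-1/2}\mathbb W_n(\tilde\psi).
$$

By (C.1), $\|\tilde\psi-\psi\|_1=o_P(1)$. The choice of $k$ then gives $\|\tilde\psi-\psi_l^\star\|_1\ge\|\psi_k^\star-\psi_l^\star\|_1/3$ for $l\ne k$. By (A.1), $I_l(\tilde\psi)$ is bounded away from zero. Since $1+I_k\asymp1+I_l$,

$$
I_k(\tilde\psi)\le C_1\min_lI_l(\tilde\psi)\le C_1\mathcal E(\tilde\psi)/\gamma^\star ,
$$

where $C_1$ depends only on $Q^\star$. It remains to take $p\ge2C_1/(\kappa\gamma^\star)$. ∎

**Proof of Theorem 1.** In case (a), let $q_n=J/t$. In case (b), apply Lemma 2 with $N=\lfloor1/\epsilon_n\rfloor$ and let $q_n=L_0/\epsilon_n$. In either case, with probability tending to one, every $Q\in\mathcal M_{\epsilon_n}$ with $\ell_n(Q)\ge\ell_n(\widehat Q)$ has all its atoms in $\{q\le q_n\}$.

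The hypotheses imply $\sup_{1\le q\le q_n}\rho_n(q)\to0$. Given $\delta>0$, Proposition 2 therefore provides $L$ such that $D_n<1$ on $\{L\le q\le q_n\}$, with probability at least $1-\delta$ for large $n$.

Take $L'$ from Proposition 3. For $Z\in\mathbb H^*$ vanishing on $\mathcal T\cap\mathbb H$, define

$$
\Xi_{L'}(Z)=\sup\{2Z(\psi)/\mathcal E(\psi):\psi\in\mathcal D^\circ,\ I(\psi)\le L'\}.
$$

On this set, (A.1) gives $|Z(\psi)|=|Z(\Delta_k\psi)|\le C\|Z\|I_k(\psi)$ for every $k$. Since $\gamma^\star>0$, the map $\Xi_{L'}$ is finite and Lipschitz. By Lemma 4,

$$
\Xi_{L'}(\mathbb W_n)\to\Xi_{L'}(\mathbb W)\quad\text{in law}.\tag{C.4}
$$

Since $\sqrt n\,t\to\infty$, we have $\Xi_{L'}(\mathbb W_n)\le(1-\kappa)\sqrt n\,t$ with probability tending to one. Proposition 3 then gives $D_n<1$ on $\{q\le L\}$, except at the $\hat\psi_k$.

Now let $Q\in\mathcal M_{\epsilon_n}$ satisfy $\ell_n(Q)\ge\ell_n(\widehat Q)$. By (7), $Q$ is supported on the $\hat\psi_k$. Equality holds in (7), so $f_Q(X_i)=\hat f(X_i)$ for all $i$. The empirical Gram matrix of the $\mathcal N\hat\psi_k$ converges to that of the $\psi_k^\star$ under $P$, which is nonsingular. Hence $Q=\widehat Q$.

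By Proposition 1, $\widehat Q$ has $K^\star$ distinct atoms and belongs to $\mathcal M_{\epsilon_n}$, with probability tending to one. Since $\delta$ was arbitrary, the theorem follows. ∎

## Appendix D. Positivity of the index

**Proof of Theorem 2.** If $K^\star=1$, then $g\,\overline{AF}$ and $F$ have the same marginals. Thus $\Lambda=\Lambda_1$, which proves part 1.

*Step 1: two bounds used for parts 2 and 3.* In part 2, put $\beta=1$. On a cube of any dimension, let $\nu$ be Lebesgue measure plus $\beta^{-1}$ times the surface measure of the boundary. Write $|F|_\nu=\int|F|\,d\nu$. Integration by parts gives $\Lambda_k(F)=\sum_j\int V_{kj}F_j\,d\nu$, where

$$
V_{kj}=-2\lambda_{kj}'-\lambda_{kj}^2\ \text{ on }(0,1),\qquad V_{kj}(0)=-2\beta\lambda_{kj}(0),\qquad V_{kj}(1)=2\beta\lambda_{kj}(1).
$$

Thus $|\Lambda_k(F)|\le\bar V|F|_\nu$, with $\bar V=\max_k\sum_j\sup|V_{kj}|$. Define the overlap

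$$
\omega=\max_{k,j}\sup_{x_j}\int(1-w_k)\prod_{i\ne j}\psi_{ki}^\star\,d\nu(x_{-j}).
$$

Let $G_k=g_k(AF)_k$ and $E_k=G_k-w_k\sum_lG_l$. By the definition of $A$, the functions $G_k$ and $w_kF+E_k$ have the same marginals. Additivity gives

$$
G_k=\sum_j\Big\{(G_k)_j-\frac{J-1}J\Big(\int G_k\Big)\psi_{kj}^\star\Big\}\prod_{i\ne j}\psi_{ki}^\star .
$$

In both parts $|\psi_{kj}^\star|_\nu\le C$. Therefore

$$
\sum_k|E_k|_\nu\le2\sum_k|(1-w_k)G_k|_\nu\le CJ\omega\Big(|F|_\nu+\sum_k|E_k|_\nu\Big).
$$

When $J\omega$ is small, the last sum can be absorbed on the left. Since $\Lambda(F)=\sum_k\Lambda_k(w_kF+E_k)$, we obtain

$$
\Big|\Lambda(F)-\sum_k\Lambda_k(w_kF)\Big|\le CJ\omega\bar V|F|_\nu.\tag{D.1}
$$

Since $\Lambda_k(\Delta_k\psi)=0$, this implies

$$
|\Lambda(\Delta_k\psi)|\le2\bar V|(1-w_k)\Delta_k\psi|_\nu+CJ\omega\bar V|\Delta_k\psi|_\nu.\tag{D.2}
$$

Below, $I=I(\psi)$, $I_k=I_k(\psi)$ and $\delta_j=\psi_j-\psi_{kj}^\star$.

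*Step 2: many informative variables.* Here constants depend only on $C_0$, and $\bar V\le CJ$.

Suppose first that $I_k\le c_0J$ for some $k$, where $c_0$ is small. By (A.1),

$$
\sum_j\|\delta_j\|_1\le C\sqrt{c_0}\,J,\qquad\|\delta_j\|_\infty^2\le CJI_k .
$$

Fix at most three coordinates. Draw each other coordinate independently, from either $\psi_j$ or $\psi_{kj}^\star$. For $l\ne k$, Pinsker's inequality shows that $\ln(g_k/g_l)$ then has mean at least $J/(4C_0)$, provided $c_0$ is small and $J$ is large. Its summands are bounded, so Hoeffding's inequality bounds the mean of $1-w_k$ by $Ce^{-cJ}$. Taking $\psi=\psi_k^\star$ gives $\omega\le CJe^{-cJ}$.

Telescoping twice gives

$$
\Delta_k\psi=\sum_{i<j}\delta_i\,\delta_j\prod_{m<i}\psi_m\prod_{m>i,\ m\ne j}\psi_{km}^\star .
$$

Apply the Hoeffding bound to each term, fixing $x_i$, $x_j$ and, on a boundary face, one more coordinate. By (D.2), $|\Lambda(\Delta_k\psi)|\le CJ^Ce^{-cJ}I_k$. By (3), $\mathcal E(\psi)\ge I_k/2$ for large $J$.

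Suppose next that $\min_kI_k>c_0J$. Since $I\le2I_k+CJ$, we have $J+I\le C\min_kI_k$. Put

$$
u_j=\sqrt{\psi_j},\qquad\bar w_k=\int w_k\psi,\qquad d_{kj}(x_j)=\int w_k\prod_{i\ne j}\psi_i\,dx_{-j}-\bar w_k .
$$

The functions $d_{kj}$ and their derivatives are bounded by $C$. They are the orthogonal main effects of $w_k$ under $\psi$, so $\sum_j\|d_{kj}u_j\|_2^2\le1$. Interpolation and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
|\Lambda_k\{(w_k-\bar w_k)\psi\}|&\le C\sum_j\|d_{kj}u_j\|_\infty\|u_j\|_\infty\\
&\le C\sum_j\|d_{kj}u_j\|_2^{1/2}\|u_j\|_H\le CJ^{1/4}(J+I)^{1/2}.
\end{aligned}
$$

Also $|\psi|_\nu\le C(J+I)$. By (D.1), for large $J$,

$$
\mathcal E(\psi)\ge\sum_k\bar w_kI_k-CJ^{-1/4}(J+I)\ge\tfrac12\min_kI_k .
$$

This proves part 2.

*Step 3: concentrated components.* Here constants do not depend on $\beta$. We have $\bar V\le C\beta^2$. Inside $(0,1)$, $V_{kj}(x)\le C\beta-c\beta^2(x-\mu_{kj})^2$, and at the endpoints $V_{kj}\le-c\beta^2$.

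Fix a small $\theta>0$ and call $x_j$ *far* if $|x_j-\mu_{kj}|>\theta$, so that the endpoints are far. The normalizing constants of the $\psi_{kj}^\star$ are all of order $\beta^{-1/2}$. By the hypothesis and compactness, $1-w_k\le Ce^{-c\beta}$ unless at least two coordinates are far. Moreover, $\int_{\rm far}\psi_{kj}^\star\,d\nu\le Ce^{-c\beta}$. Hence $\omega\le Ce^{-c\beta}$, and (D.1) gives

$$
\mathcal E(\psi)\ge I/2+c\beta^2\varepsilon-C\beta,\qquad\varepsilon=\int\psi(x)\min_k|x-\mu_k|^2\,dx.\tag{D.3}
$$

We claim that $\min_k\int\psi|x-\mu_k|^2\le C\varepsilon$. It suffices to treat small $\varepsilon$. Take small fixed cubes $B_k$ around the $\mu_k$. The mass outside them is at most $C\varepsilon$, so some $B_k$ has mass at least $1/(2K^\star)$.

For $l\ne k$, choose $j$ with $\mu_{lj}\ne\mu_{kj}$, and replace the $j$th side of $B_k$ by that of $B_l$. The hypothesis implies that any two centers differ in at least two coordinates, so the new cube meets no $B_m$. Since $\psi$ is a product, the mass of this cube is at least the product of the masses of $B_k$ and $B_l$. Thus $B_l$ has mass at most $C\varepsilon$, which proves the claim.

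Since $I_k\le2I+C\beta^2\int\psi|x-\mu_k|^2$, (D.3) gives $\mathcal E(\psi)\ge c\min_kI_k-C\beta$. It remains to treat the case $I_k\le C_1\beta$, for a fixed large $C_1$.

Let $y=(\psi_j/\psi_{kj}^\star)^{1/2}-1$ and $\phi=\psi_{kj}^\star y^2$. A density $e^{-U}$ on an interval with $U''\ge\rho>0$ satisfies $\operatorname{Var}(y)\le\rho^{-1}\mathbb E(y')^2$ (the Brascamp–Lieb inequality; see Bakry et al., 2014). Since $\int\psi_{kj}^\star(1+y)^2=1$, it follows that

$$
\int\phi\le2\operatorname{Var}(y)\le CI_{kj}/\beta .
$$

Expanding the square in $I_{kj}$ gives $I_{kj}=I(\phi)-\int V_{kj}\phi\,d\nu$. The upper bounds on $V_{kj}$ then yield $\int_{\rm far}\phi\,d\nu\le CI_{kj}/\beta^2$. As $\delta_j=\psi_{kj}^\star(2y+y^2)$, the Cauchy–Schwarz inequality gives

$$
|\delta_j|_\nu\le C(I_k/\beta)^{1/2},\qquad\int_{\rm far}|\delta_j|\,d\nu\le C\beta^{-3/2}I_k^{1/2}.
$$

Write $\Delta_k\psi=\sum_{|S|\ge2}\prod_{j\in S}\delta_j\prod_{j\notin S}\psi_{kj}^\star$. Then $|\Delta_k\psi|_\nu\le CI_k$. The part of this integral where two coordinates are far is at most $C\beta^{-3}I_k$. By (D.2), $|\Lambda(\Delta_k\psi)|\le CI_k/\beta$, and (3) completes the proof of part 3. ∎

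## Appendix E. Sharpness of the conditions

**Proof of Theorem 3.** Recall that $\widehat K>K^\star$ as soon as $D_n(\psi)>1$ for some $\psi$. For a fixed positive $\psi\in\mathcal D$, (A.4) gives $\mathcal N\psi\to\psi$ in $\mathbb H$ and $\int\mathcal N\psi=1-\frac t2I(\psi)+o(t)$. By (6),

$$
D_n(\psi)-1=-\frac t2\mathcal E(\psi)+n^{-1/2}\mathbb W_n(\psi)+o_P(t).\tag{E.1}
$$

Replacing $\psi_j$ by $(\psi_j+\varepsilon)/(1+\varepsilon)$ approximates any element of $\mathcal D$ by positive ones, both in $\mathbb H$ and in the value of $I$. If $\gamma^\star<0$, some positive $\psi$ therefore has $\mathcal E(\psi)<0$, and (E.1) proves part 1.

For part 2, divide $\mathcal X$ into $\lceil1/h\rceil^J$ equal cubes. For a cube $B$ with center $x^0$, take $\psi_j(x)\propto e^{-|x-x_j^0|/h}$. Its logarithm is $1/h$-Lipschitz, so $\mathcal N\psi\ge ch^{-J}$ on $B$. Since $\hat f\le C$ with probability tending to one,

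$$
D_n(\psi)\ge c\,\#\{i:X_i\in B\}/v_n,\qquad v_n=nh^J .
$$

It suffices to show that, for each fixed $C_1$, some cube contains more than $C_1v_n$ observations with probability tending to one.

Along a subsequence where $v_n\to0$, one observation suffices. Where $v_n$ is bounded below, the binomial formula shows that each cube has this property with probability at least $e^{-Cv_n}=n^{-o(1)}$. There are at least $n/\ln n$ cubes. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all cubes fail is at most the product of the individual probabilities. This product tends to zero.

For part 3, note that $J\le3$ implies

$$
\lim_{L\to\infty}\limsup_n\sup_{q\ge L}\rho_n(q)=0 .
$$

We may thus repeat the proof of Theorem 1. By (C.4) and $\Xi_{L'}(\mathbb W)\le\Xi$,

$$
\liminf\Pr(\widehat K=K^\star)\ge\Pr\{\Xi<(1-\kappa)\tau\}-\delta
$$

for all $\kappa\in(0,1)$ and $\delta>0$.

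For the opposite bound, the approximation above shows that the supremum (8) can be taken over a countable family of positive densities. Apply (E.1) to its first $m$ members, use the portmanteau theorem, and let $m\to\infty$. This gives

$$
\limsup\Pr(\widehat K\le K^\star)\le\Pr(\Xi\le\tau),\tag{E.2}
$$

and the stated limit follows.

If $\Pr(\Xi=\infty)>0$, applying (E.2) with $\tau$ increasing slowly enough would contradict Theorem 1. Hence $\Xi$ is finite.

Finally, each element of $\mathcal T$ is a sum of at most $2K^\star$ products of a function of $x_1$ and a function of the other variables. Thus $\mathcal T$ does not contain the span of $\mathcal D$. Some $\mathbb W(\psi)$ is therefore a non-degenerate normal variable, and $\Pr(\Xi\le\tau)<1$. ∎

**Proof of Corollary 1.** The one-component fit has marginals $S_tm_j$, where $m_j$ is the $j$th empirical marginal. Write $\psi_j\propto e^{\phi_j}S_tm_j$. Then $\widehat K=1$ if and only if

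$$
\mathbb P_n\prod_je^{S_t\phi_j}\le\prod_jm_j(S_te^{\phi_j})
$$

whenever the $\phi_j$ and $e^{\phi_j}$ are integrable. Apply this inequality to $S_s\phi_j$ and use $e^{S_s\phi_j}\le S_se^{\phi_j}$. The inequality at $t+s$ follows, which proves monotonicity.

At any bandwidth $h$ we therefore have $\{\hat h<h\}\subset\{\widehat K=1\}\subset\{\hat h\le h\}$. For $J\le3$, part 3 of Theorem 3 gives the limit law.

For $J\ge4$, let $h=a_n(\ln n/n)^{1/J}$. Theorem 1 applies whenever $a_n\to\infty$ slowly enough, and part 2 of Theorem 3 applies whenever $a_n\to0$ slowly enough. Hence both $\hat h(n/\ln n)^{1/J}$ and its inverse are bounded in probability. ∎
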